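# The Price of Preserving the Mean When Learning from Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Magdon-Ismail, Nicholson and Abu-Mostafa describe the excess test error of stable learning systems by a law of the form $(C_1\sigma^2+C_2)/N$. We ask how far the two constants can be lowered together if only the mean preserving half of stability is kept. The target is a bounded multiple of one of $K$ bounded orthonormal features, and the noise variance ranges up to $R$. Suppose the noiseless error is at most $\lambda R/N$ for all such targets, with $\lambda$ and then $N$ large. We prove that $C_1\ge Ke^{-(\pi/4+o(1))\lambda}$, already at the zero target. For large $R$, we construct a learner that attains this exponent at that target.

The same constant governs the tradeoff between worst-case bias and variance at the origin for all estimators of a sparse Gaussian mean. For subpolynomial sparsity, this closes the gap between the exponents $1/2$ and $4$ obtained by Derumigny and Schmidt-Hieber.

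**Keywords:** Learning, Noise, Mean Preservation, Lower Bounds, Test Error, Bias-Variance Tradeoff, Volatility.

## 1 Introduction

A forecaster has many candidate indicators, and few of them carry any signal. The noise level also varies between periods. A useful learning system should find a weak signal when the market is calm, and should find nothing when the market is turbulent and has no signal.

Magdon-Ismail, Nicholson and Abu-Mostafa [1] study *stable* systems. These satisfy a continuity condition and are *mean preserving*: adding independent zero-mean noise to the labels leaves the average learned function unchanged. Up to a tolerance and lower order terms, their Theorem 3.2 reads

$$\mathcal E_N(\sigma)\le \mathcal E_N(0)+\frac{C_1\overline{\sigma^2}}{N},\qquad \mathcal E_N(0)\le E_0+\frac{C_2}{N}. \tag{1}$$

For a linear model, $C_1$ is the number of parameters.

We study (1) without remainder terms, and with one $C_2$ for a whole class of targets. If only one of $K$ features is relevant, an unrestricted learner needs constants of order only $\ln K$. We show that a mean preserving learner that satisfies (1) at noise variance $R$ must obey

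$$C_1\ \ge\ K\exp\Big(-\big(\tfrac{\pi}{4}+o(1)\big)\frac{C_2}{R}\Big),$$

when $C_2/R$ and then $N$ are large. Thus a large saving in $C_1$ costs a *noiseless* error proportional to the largest variance the system must tolerate.

The constant $\pi/4$ is best possible. The usual change-of-measure argument gives $1$ in its place, and soft thresholding attains $1/2$, so neither is sharp.

Section 2 describes the problem informally, and section 3 states the results for learning systems. Section 4 applies them to sparse estimation, where mean preservation is not assumed. Section 5 discusses earlier work. Definitions and proofs are in the appendix.

## 2 Choosing Among Market Indicators

Suppose that the expected return is a multiple of one of $K$ indicators. Fitting all $K$ coefficients linearly preserves the mean, but each coefficient absorbs some noise. The total cost is about $K\sigma^2/N$.

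The usual remedy is to discard coefficients that are small relative to the noise. This requires a noise level, and the natural estimate of it uses the squared labels. A mean preserving system cannot use these, because it must be affine in each label separately (Proposition B.1).

It can still multiply different labels together, and so imitate a threshold fixed in advance. Signals below that threshold are then lost even on noiseless data. Our question is how much protection from noise this loss can buy.

## 3 Impact of Mean Preservation on Learning

### 3.1 The Learning Problem

Let $P$ be the input distribution. Let $h_1,\dots,h_K$ be orthonormal in $L^2(P)$, with $|h_j|\le H$. The targets are

$$\mathcal T=\{\theta h_j:\ 1\le j\le K,\ |\theta|\le 1/H\}.$$

They lie in the linear span of the features, so $E_0=0$ in (1).

The data are $y_i=f(x_i)+\epsilon_i$ for $1\le i\le N$. The pairs $(x_i,\epsilon_i)$ are independent, with

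$$x_i\sim P,\qquad \mathbb E[\epsilon_i\mid x_i]=0,\qquad \mathbb E[\epsilon_i^2\mid x_i]=\sigma_i^2 .$$

Write $\overline{\sigma^2}=N^{-1}\sum_i\sigma_i^2$.

**Definition 3.1** *A learner is a measurable map $\mathcal A$ from data sets $(\mathbf x,\mathbf y)$ to $L^2(P)$. Its expected test error is $\mathcal E_N(\sigma,f)=\mathbb E\|\mathcal A(\mathbf x,\mathbf y)-f\|^2$.*

The learner may know $P$, the features, and a bound $R$ on $\overline{\sigma^2}$.

The continuity condition of [1] is a global Lipschitz condition. Together with mean preservation it forces the learner to be affine in $\mathbf y$, since a Lipschitz polynomial has degree at most one. We therefore impose only mean preservation (Definition A.1). Our lower bounds apply in particular to stable systems.

### 3.2 Performance of a Mean Preserving System

**Theorem 3.2** *For every $\delta>0$ there is an $L$ with the following property. Let $R>0$, $\lambda\ge L$ and $N\ge LH^2R\lambda$. Suppose a mean preserving learner satisfies*

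$$\mathcal E_N(0,f)\le \lambda R/N\qquad\text{for all } f\in\mathcal T .$$

*Then, for every noise with all $\sigma_i^2=R$,*

$$\mathcal E_N(\sigma,0)\ \ge\ \mathcal E_N(0,0)+Ke^{-(\pi/4+\delta)\lambda}\,\frac RN .$$

**Theorem 3.3** *For every $\delta\in(0,\pi/4)$ there is an $L$ with the following property. Let $\lambda,R,N\ge L$, and put $C_1=Ke^{-(\pi/4-\delta)\lambda}$. There is a mean preserving learner such that, whenever $\overline{\sigma^2}\le R$ and $f\in\mathcal T$,*

$$\mathcal E_N(\sigma,0)\le \frac{C_1\overline{\sigma^2}}N,\qquad \mathcal E_N(\sigma,f)\le\frac{\lambda R}{N}+\big(C_1+e^{L\lambda}\big)\frac{1+\overline{\sigma^2}}{N}.$$

If $R\ge K+e^{L\lambda}$, this learner has noiseless error at most $(\lambda+1)R/N$. Hence $\pi/4$ cannot be lowered in Theorem 3.2, for any bounded orthonormal system. The term $e^{L\lambda}$ bounds the variance of the one relevant coefficient. It is negligible beside $C_1$ when $\lambda=o(\ln K)$.

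### 3.3 The Best Constant over a Range of Volatilities

Let $C^*$ be the infimum of the $C$ for which some mean preserving learner satisfies

$$\mathcal E_N(\sigma,f)\le C\,\frac{1+\overline{\sigma^2}}{N}\qquad\text{for all } f\in\mathcal T \text{ and all noise with } \overline{\sigma^2}\le R. \tag{2}$$

**Theorem 3.4** *Consider any sequence of problems with $R\to\infty$, $K/R\to\infty$ and $N/(H^2R\ln K)\to\infty$. Then*

$$\frac4\pi-o(1)\ \le\ \frac{C^*}{R\ln (K/R)}\ \le\ 2+o(1).$$

*The ratio tends to $4/\pi$ if $\ln R/\ln K\to1$, and to $2$ if $\ln R/\ln K\to0$.*

The factor $R$ is caused by mean preservation, as a standard median-of-means argument [10] shows.

**Proposition 3.5** *If $K\ge2$ and $N\ge2\lceil\ln K\rceil+2$, there is an unrestricted learner that satisfies (2) with $C=O(\ln K)$ for all $R$ at once.*

## 4 Application to Sparse Estimation

Let $Y\sim\mathcal N(\theta,I_n)$ and $1\le s\le n$. Consider all estimators $\hat\theta(Y)$ such that

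$$\|\mathbb E_\theta\hat\theta-\theta\|_2^2\le s\lambda\quad\text{whenever $\theta$ has at most $s$ nonzero entries.}$$

Let $V^*(n,s,\lambda)$ be the infimum of $\sum_j\operatorname{Var}_0(\hat\theta_j)$ over these estimators.

**Theorem 4.1** *Along any sequence with $\lambda\to\infty$, we have $V^*\le ne^{-(\pi/4-o(1))\lambda}$. Moreover,*

$$V^*(n,s,\lambda)=n\,e^{-(\pi/4+o(1))\lambda}$$

*in each of the following cases:*

1. *$s=1$;*
2. *$\ln s=o(\lambda)$ and $\limsup\lambda/\ln n<1$;*
3. *$n/s^2\to\infty$ and $\lambda=o(\ln(n/s^2))$.*

Derumigny and Schmidt-Hieber [2] study this problem with $\lambda=\gamma\ln(n/s^2)$ and $s\le\sqrt n/2$. Up to logarithmic factors, they prove the lower bound $n(s^2/n)^{4\gamma}$ for $\gamma$ below about $1/4$. They obtain the upper bound $n(s^2/n)^{\gamma/2}$ by soft thresholding.

For $s=n^{o(1)}$ and every fixed $\gamma\in(0,1)$, case 2 gives

$$V^*=n\,(s^2/n)^{\pi\gamma/4+o(1)} .$$

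Soft thresholding is therefore suboptimal by a power of $n$. This statement concerns the variance at the origin. Our estimator may have a large variance in the nonzero coordinates.

## 5 Conclusion

For targets that use one of $K$ orthonormal features, mean preservation ties together the two constants of [1]. The sharp exponent in the tradeoff is $\pi/4$.

The closest earlier result is that of [2], which established that the sparse bias-variance tradeoff is exponential. Low [5] found exact tradeoffs for linear functionals over convex sets. Bickel [3] showed that an estimator of one normal mean with risk $v\to0$ at the origin has, at best, maximal *risk* $(2+o(1))\ln(1/v)$. Theorem 4.1 with $n=1$ shows that the best maximal *squared bias* is $(4/\pi+o(1))\ln(1/v)$. To our knowledge this constant is new.

Several tools are borrowed. The Cauchy–Schwarz step is of Chapman–Robbins type [4], and averaging over a random support is standard in sparse testing [11]. Complex analysis was used to balance bias against variance in [6]. We also use Bargmann's space [7], Hoeffding's decomposition [8], and the Schwarz function of a hyperbola [9]. The new steps are Lemmas B.2 and B.3, which exploit the fact that the bias must stay bounded at signals well above the threshold.

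We have not determined the limit in Theorem 3.4 for $R=K^\alpha$ with $0<\alpha<1$. The exponent in Theorem 4.1 also remains open for fixed $\gamma$ when $s$ is a power of $n$.

## 6 Appendix

## A Definitions

**Definition A.1** *A learner is mean preserving if, for almost every $\mathbf x$, we have $\mathbb E\,\mathcal A(\mathbf x,\mathbf y+\epsilon)=\mathcal A(\mathbf x,\mathbf y)$ for every $\mathbf y$ and every bounded $\epsilon$ with independent zero-mean entries.*

This is Definition A.2 of [1], with the exceptional null set taken in the inputs.

**Definition A.2** *For an entire function $q(w)=\sum_r q_rw^r$ and real $t$, put*

$$\|q\|_F^2=\sum_{r\ge0}r!\,|q_r|^2=\frac1\pi\int_{\mathbb C}|q(w)|^2e^{-|w|^2}dA(w),\qquad V(q,t)=\sum_{r\ge1}\frac{|q^{(r)}(t)|^2}{r!}.$$

These quantities have a statistical meaning [7]. Let $Z\sim\mathcal N(0,1)$, and let $p=\sum_r q_r\mathrm{He}_r$ be the Hermite expansion of a real function with $\mathbb Ep(Z)^2<\infty$. Then

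$$\mathbb E\,p(t+Z)=q(t),\qquad \mathbb E\,p(Z)^2=\|q\|_F^2 . \tag{3}$$

This follows from $e^{tZ-t^2/2}=\sum_r t^r\mathrm{He}_r(Z)/r!$ and orthogonality. Applied to $p(t+\cdot)$, it gives $\operatorname{Var}p(t+Z)=V(q,t)$ whenever this variance is finite.

We write $e_r$ for the $r$-th elementary symmetric polynomial. Maclaurin's inequality states that $e_r(s_1,\dots,s_N)\le\binom Nr\bar s^{\,r}$ for nonnegative $s_i$ with average $\bar s$.

## B Proofs of Results

**Proposition B.1** *A learner is mean preserving if and only if, for almost every $\mathbf x$, it is affine in each $y_i$ separately.*

**Proof.** Add zero-mean two-point noise to the $i$-th label alone. Mean preservation then says that $\mathcal A$ respects every convex combination of two values of that label, so it is affine in that label.

Conversely, a separately affine map is a linear combination of the products $\prod_{i\in S}y_i$. Independent zero-mean noise preserves the mean of each product. ∎

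### B.1 Two Lemmas on Entire Functions

**Lemma B.2** *For every $\delta>0$ there is a $\Lambda\ge4$ with the following property. Let $\lambda\ge\Lambda$, and let $Q$ be an entire function such that*

* *(a) $|Q(w)|^2\le v\,e^{|w|^2}$ for complex $w$ with $|w|^2\le\Lambda\lambda$;*
* *(b) $|Q(t)|\le e^{\lambda/\Lambda}$ for $0\le t\le\sqrt{\Lambda\lambda}$;*
* *(c) $|Q(\sqrt\lambda+1)|\ge1$.*

*Then $v\ge e^{-(\pi/4+\delta)\lambda}$.*

**Proof.** Fix $w_0\in(1/\sqrt2,1)$ with $\pi/(4w_0^2)<\pi/4+\delta$, and put $m=(\sqrt\lambda+1)/w_0$. For large $\Lambda$ we have $\lambda\le m^2\le8\lambda$ and $\pi m^2/4\le(\pi/4+\delta)\lambda$. It suffices to rule out $v\le e^{-\pi m^2/4}$.

Assume this inequality, and let $\rho=\sqrt{\Lambda/8}$. The subharmonic function $u(w)=m^{-2}\ln|Q(mw)|$ satisfies

$$u(w)\le\frac{|w|^2}2-\frac\pi8\quad(|w|\le\rho),\qquad u\le\frac1\Lambda\ \text{ on }[1,\rho],\qquad u(w_0)\ge0. \tag{4}$$

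Using principal branches, define

$$\Omega=\{\operatorname{Re}w>0,\ \operatorname{Re}w^2>\tfrac12\}\setminus[1,\infty),\qquad U(w)=\operatorname{Re}\int_1^w\sqrt{1-z^2}\,dz .$$

The function $U$ is harmonic in $\Omega$ and continuous on its closure. It satisfies $|U(w)|=O(|w|^2)$ and $U(w_0)<0$.

We compute its boundary values. On either side of the slit $[1,\infty)$ the integrand is imaginary, so $U=0$ there. On the hyperbola $\operatorname{Re}w^2=1/2$ we have $1-w^2=\bar w^2$, and hence $\sqrt{1-w^2}=\bar w$. Along this curve, therefore, $dU=\operatorname{Re}(\bar w\,dw)=d(|w|^2/2)$. At its vertex,

$$U(1/\sqrt2)=-\int_{1/\sqrt2}^1\sqrt{1-z^2}\,dz=\frac14-\frac\pi8 .$$

Thus $U(w)=|w|^2/2-\pi/8$ on the whole curve.

To handle the arc $|w|=\rho$, we use the harmonic function

$$G(w)=c_1-\operatorname{Re}\,(1-w^2)^{5/4}.$$

In $\Omega$ we have $\operatorname{Re}(1-w^2)<1/2$. As $|w|\to\infty$, the angle $|\arg(1-w^2)|$ therefore lies in $[\pi/2-o(1),\pi]$, and the cosine of $5/4$ times this angle is eventually below $-1/3$. So there are absolute constants $c_1,c_2>0$ for which $G(w)\ge c_2|w|^{5/2}$ throughout $\Omega$.

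By (4), there is an absolute constant $c_3$ such that

$$u\le U+\Lambda^{-1}+c_3\rho^{-1/2}G$$

on all three parts of the boundary of $\Omega\cap\{|w|<\rho\}$: the hyperbola, the slit and the arc. By the maximum principle it also holds at $w_0$. For large $\Lambda$ the right side is negative there, which contradicts $u(w_0)\ge0$. ∎

**Lemma B.3** *For every $\delta>0$ there is an $L$ such that, for each $\lambda\ge L$, some odd entire function $q$, real on $\mathbb R$, satisfies*

$$\sup_{t\in\mathbb R}|q(t)-t|\le\sqrt\lambda,\qquad \|q\|_F^2\le e^{-(\pi/4-\delta)\lambda},\qquad \sup_{t\in\mathbb R}V(q,t)\le e^{L\lambda}.$$

**Proof.** Fix $\eta\in(0,1/10]$ and put $\tau=\lambda/(1+3\eta)$. We may assume $\tau\ge1$. The symbol $C_\eta$ denotes constants that depend only on $\eta$.

Let $g_a(t)=te^{at^2/2}$. For $|a|<1$,

$$\|g_a\|_F^2=\sum_{k\ge0}\frac{(2k+1)!}{4^k\,k!^2}|a|^{2k}=(1-|a|^2)^{-3/2}.$$

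For $z=c+iy$ with $|c|<\pi/4$,

$$\operatorname{Re}\tan z=\frac{\sin2c}{\cos2c+\cosh2y},\qquad 1-|\tan z|^2=\frac{2\cos2c}{\cos2c+\cosh2y}. \tag{5}$$

In particular $|\tan z|<1$, and $\|g_{\tan z}\|_F\le(\cos2c)^{-3/4}(\cosh y)^{3/2}$.

For $0<|c|<\pi/4$, define

$$I_c(t)=\frac1{2\pi i}\int_{c-i\infty}^{c+i\infty}e^{-\tau z/2+\eta\tau z^2}\,g_{\tan z}(t)\,\frac{dz}z . \tag{6}$$

The integrand has Gaussian decay in $y$. Its only pole in the strip is at $0$, with residue $t$. Hence $I_c$ is one and the same entire function $\tilde q$ for all $c>0$, and $I_c(t)=\tilde q(t)-t$ for all $c<0$.

*Step 1: the norm.* Taking $c=\pi/4-\eta$ gives

$$\|\tilde q\|_F\le C_\eta e^{-\tau c/2+\eta\tau c^2}\le C_\eta e^{-(\pi/8-2\eta)\tau}. \tag{7}$$

*Step 2: the bias for real $t$ with $t^2\le(1+2\eta)\tau$.* Replace $\tan z$ by $z$ in (6), with $c>0$. Laplace inversion evaluates the resulting integral as

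$$J(t)=t\,\Phi\Big(\frac{t^2-\tau}{\sqrt{8\eta\tau}}\Big),$$

where $\Phi$ is the standard normal distribution function. The difference of the two integrands has no pole, so we may integrate it along $c=0$. Since $\tan(iy)=i\tanh y$ and $|\tanh y-y|\le|y|^3/3$,

$$|\tilde q(t)-J(t)|\le\frac{|t|^3}{12\pi}\int_{\mathbb R}y^2e^{-\eta\tau y^2}dy\le C_\eta .$$

Also $|J(t)-t|\le|t|$. Therefore

$$|\tilde q(t)-t|\le\sqrt{(1+2\eta)\tau}+C_\eta . \tag{8}$$

*Step 3: the bias for real $t$ with $t^2\ge(1+2\eta)\tau$.* Take $c=-\eta$. By (5),

$$\operatorname{Re}\tan z\le-\frac{\eta(1-\eta^2)}{\cosh^2y}.$$

Since $\eta\le1/10$, we also have $(1-\eta^2)t^2\ge\eta t^2+(1+2\eta^2)\tau$. It follows that

$$\begin{aligned}\operatorname{Re}\Big(-\frac{\tau z}2+\eta\tau z^2+\frac{t^2}2\tan z\Big)&\le\frac{\eta\tau}2(1+2\eta^2)\tanh^2y-\eta\tau y^2-\frac{\eta^2t^2}{2\cosh^2y}\\&\le-\frac{\eta\tau y^2}3-\frac{\eta^2t^2}{2\cosh^2y}.\end{aligned}$$

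Now $|z|\ge\eta$ and $|t|\exp(-\eta^2t^2/(2\cosh^2y))\le\eta^{-1}\cosh y$. Integrating gives $|\tilde q(t)-t|\le C_\eta$. So (8) holds for all real $t$.

*Step 4: the variance away from the origin.* We perturb $\tilde q$ by an exponentially small amount. Define

$$\|b\|_\dagger=\|b\|_F+\sup_{\mathbb R}|b|,\qquad\|b\|_*=\sup_{t\in\mathbb R}\|b(t+\cdot)\|_F .$$

The map $\psi(\zeta)=-\pi/8+\frac12\arctan\zeta$ takes the unit disc onto the strip $-\pi/4<\operatorname{Re}z<0$, and $\psi(i\tanh2y)=-\pi/8+iy$. Expand

$$g_{\tan\psi(\zeta)}(t)=\sum_{k\ge0}G_k(t)\,\zeta^k .$$

We need two bounds on the coefficients. First, $\sup_{\mathbb R}|g_a|\le|\operatorname{Re}a|^{-1/2}$ when $\operatorname{Re}a<0$. By (5), $\|g_{\tan\psi(\zeta)}\|_\dagger$ is therefore bounded on compact subsets of the disc. Cauchy's formula gives

$$\|G_k\|_\dagger\le C(r)\,r^{-k}\qquad\text{for every }r\in(0,1). \tag{9}$$

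Second,

$$\|g_a\|_*^2\le\frac1\pi\int_{\mathbb C}|w|^2\exp\big(\operatorname{Re}(aw^2)-(\operatorname{Im}w)^2\big)\,dA(w).$$

The quadratic form in the exponent is negative definite at $a=\tan\psi(0)=1-\sqrt2$, and uniformly so nearby. Cauchy's formula on a small circle gives, with absolute constants $C$ and $r_0\in(0,1)$,

$$\|G_k\|_*\le C r_0^{-k}. \tag{10}$$

Now take (6) with $c=-\pi/8$. Restrict the integral to $|y|\le y_0=2/\sqrt\eta$, and replace $g_{\tan z}$ by $\sum_{k\le k_0}G_k\,(i\tanh2y)^k$. Call the result $b$. It is odd, and it is real on $\mathbb R$ by conjugate symmetry.

On this line the exponential factor in (6) has modulus at most $e^{\tau-\eta\tau y^2}$, and $\|g_{\tan z}\|_\dagger=O(\cosh^2y)$. Restricting the integral therefore costs at most $C_\eta e^{-\tau}$ in the norm $\|\cdot\|_\dagger$. By (9) with $\tanh2y_0<r<1$, truncating the series also costs at most $C_\eta e^{-\tau}$, for a suitable $k_0\le C_\eta\tau$. By (10), $\|b\|_*\le e^{C_\eta\tau}$.

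Put $q(t)=t+b(t)$. Then $\|q-\tilde q\|_\dagger\le C_\eta e^{-\tau}$, so (7) and (8) hold for $q$ as well. Moreover $V(q,t)\le(1+\|b\|_*)^2$. Choosing $\eta$ small and then $L$ large finishes the proof. ∎

### B.2 The Learning Problem

**Proof of Theorem 3.2.** We may assume $\mathcal E_N(\sigma,0)<\infty$. By Proposition B.1, for each target $f$ we can write

$$\mathcal A(\mathbf x,f(\mathbf x)+\epsilon)=\sum_{S\subseteq\{1,\dots,N\}}a_S^f(\mathbf x)\prod_{i\in S}\epsilon_i,\qquad a^f_S(\mathbf x)\in L^2(P).$$

Given $\mathbf x$, the products are orthogonal. Hence

$$\mathcal E_N(\sigma,f)-\mathcal E_N(0,f)=\mathbb E\sum_{S\ne\emptyset}R^{|S|}\|a^f_S\|^2 . \tag{11}$$

Put $\Delta=\sqrt{R/N}$ and $T=1/(H\Delta)$. Define

$$q_j(t)=\Delta^{-1}\mathbb E\big\langle\mathcal A(\mathbf x,t\Delta h_j(\mathbf x)),h_j\big\rangle,\qquad W_j(t)=\Delta^{-2}\,\mathbb E\sum_{S\ne\emptyset}R^{|S|}\big\langle a_S^{t\Delta h_j},h_j\big\rangle^2 .$$

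Each $q_j$ is a polynomial, which we extend to $\mathbb C$. Substitute $\epsilon_i=w\Delta h_j(x_i)$ in the expansion, and apply the Cauchy–Schwarz inequality jointly in $\mathbf x$ and $S$. Since $\mathbb Eh_j^2=1$,

$$|q_j(t+w)-q_j(t)|^2\le W_j(t)\Big(1+\frac{|w|^2}N\Big)^N\le W_j(t)\,e^{|w|^2}. \tag{12}$$

At $t=0$, the same estimate shows that the expectations defining $q_j$ converge absolutely.

The noiseless bound and Jensen's inequality give $|q_j(t)-t|\le\sqrt\lambda$ on $[-T,T]$. The odd part $Q_j(w)=\frac12(q_j(w)-q_j(-w))$ thus satisfies

$$|Q_j(w)|^2\le W_j(0)e^{|w|^2}\quad(w\in\mathbb C),\qquad|Q_j(t)-t|\le\sqrt\lambda\quad(-T\le t\le T). \tag{13}$$

Take $\Lambda$ from Lemma B.2. We have $T^2\ge L\lambda$, so for large $L$ the bounds (13) imply (a), (b) and (c). Hence $W_j(0)\ge e^{-(\pi/4+\delta)\lambda}$ for every $j$. By Bessel's inequality, (11) at $f=0$ is at least $\Delta^2\sum_jW_j(0)$. ∎

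The next lemma turns an entire function into a learner.

**Lemma B.4** *Let $\eta\in(0,1/2)$ and $\kappa=1-\eta$, and let $R$ and $N$ be sufficiently large in terms of $\eta$. Let $q$ be odd, entire and real on $\mathbb R$, with*

$$\sup_{\mathbb R}|q(t)-t|\le b,\qquad\|q\|_F^2\le v_0\le1,\qquad\sup_{\mathbb R}V(q,t)\le v_1 .$$

*Then some mean preserving learner satisfies, for all $\overline{\sigma^2}\le R$ and $f\in\mathcal T$,*

$$\mathcal E_N(\sigma,f)\le\frac{(1+R)(b+1)^2+\big(Kv_0+(1+\sqrt{v_1})^2\big)(1+\overline{\sigma^2})}{\kappa^3N},\qquad\mathcal E_N(\sigma,0)\le\frac{Kv_0\,\overline{\sigma^2}}{\kappa^3N}.$$

**Proof.** Put $D=\lfloor\eta N\rfloor$ and $\Delta^2=(1+R)/(\kappa^3N)$. Let $\bar q(t)=\sum_{r\le D}q_rt^r$ be the Taylor polynomial of $q$. Define

$$M(z_1,\dots,z_N)=\sum_{r\le D}q_r\binom Nr^{-1}e_r(z),\qquad\hat\theta_j=\Delta\, M\Big(\frac{y_1h_j(x_1)}\Delta,\dots,\frac{y_Nh_j(x_N)}\Delta\Big).$$

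The learner returns $\sum_j\hat\theta_jh_j$. It is mean preserving by Proposition B.1.

We first bound the truncation error for $|t|\le1/\Delta\le\sqrt{N/R}$. The binomial theorem and the inequality $r!/k!\ge(r/e)^{r-k}$ for $k\le r$ give, with the norm taken in $w$,

$$\|(t+\kappa w)^r\|_F\le\sqrt{r!}\,\big(\kappa+|t|\sqrt{e/r}\big)^r .$$

If $r>D$ and $R\ge4e/\eta^3$, the last bracket is at most $1-\eta/2$. Since $|q_r|\sqrt{r!}\le1$, for large $N$ we get

$$\|(q-\bar q)(t+\kappa w)\|_F\le\sum_{r>D}(1-\eta/2)^r\le1 .$$

Consequently

$$|\bar q(t)-t|\le b+1,\qquad\sum_{r\ge1}\kappa^{2r}\frac{\bar q^{(r)}(t)^2}{r!}\le(1+\sqrt{v_1})^2. \tag{14}$$

At $t=0$, the two right sides can be replaced by $0$ and $v_0$.

Fix $j$. The arguments of $M$ are independent, with common mean $t=\langle f,h_j\rangle/\Delta$. Since $|f|\le1$, their variances $s_i$ have average $\bar s\le(1+\overline{\sigma^2})/\Delta^2$. We have the identity

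$$M(t+\xi_1,\dots,t+\xi_N)=\sum_{r\le D}\frac{\bar q^{(r)}(t)}{r!}\binom Nr^{-1}e_r(\xi),$$

because both sides are symmetric, separately affine in $\xi$, and equal on the diagonal.

For independent centered $\xi_i$, the $e_r(\xi)$ are orthogonal, with second moments $e_r(s)$. Hence $\mathbb E\hat\theta_j=\Delta\bar q(t)$. Maclaurin's inequality and the bound $\binom Nr\ge(\kappa N)^r/r!$ for $r\le D$ give

$$\operatorname{Var}\hat\theta_j\le\Delta^2\sum_{r\ge1}\frac{\bar q^{(r)}(t)^2}{r!}\Big(\frac{\bar s}{\kappa N}\Big)^r\le\frac{1+\overline{\sigma^2}}{\kappa^3N}\sum_{r\ge1}\kappa^{2r}\frac{\bar q^{(r)}(t)^2}{r!}.$$

The last step uses $\bar s/(\kappa N)\le\kappa^2(1+\overline{\sigma^2})/(1+R)$ and $\overline{\sigma^2}\le R$.

At most one $j$ has $t\ne0$. Summing over $j$ and using (14) proves the first bound. When $f=0$ there is no bias and $\bar s=\overline{\sigma^2}/\Delta^2$, which proves the second. ∎

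**Proof of Theorem 3.3.** Choose $\kappa\in(1/2,1)$ with $\kappa^4(\pi/4-\delta/2)>\pi/4-\delta$. Apply Lemma B.3 with $\delta/2$ and $\kappa^4\lambda$, and insert the resulting function in Lemma B.4. For large $L$,

$$\kappa^{-3}(1+R)(\kappa^2\sqrt\lambda+1)^2\le\lambda R,\qquad\kappa^{-3}Kv_0\le C_1,\qquad\kappa^{-3}(1+\sqrt{v_1})^2\le e^{L\lambda}.\qquad∎$$

**Proof of Theorem 3.4.** Write $\ell=\ln(K/R)$, so that $\ell\to\infty$.

*The lower bound $4/\pi$.* Suppose that (2) holds along a subsequence with $C=\lambda R$, where $\lambda=c\ell$ and $0<c<4/\pi$. Choose $\delta$ with $c(\pi/4+\delta)<1$. Theorem 3.2 gives $Ke^{-(\pi/4+\delta)\lambda}\le2\lambda R$. This says that $e^{(1-c(\pi/4+\delta))\ell}\le2c\ell$, which fails for large $\ell$.

*The upper bound $2$.* Let $p(z)=\operatorname{sign}(z)(|z|-b)_+$ with $b=\sqrt{2\ell}$, and let $q$ be its mean function as in (3). Then $|q(t)-t|\le b$. Also $V(q,t)\le1$, because $p$ is 1-Lipschitz. With $\phi$ the standard normal density,

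$$\|q\|_F^2=2\int_0^\infty u^2\phi(b+u)\,du\le e^{-b^2/2}=R/K .$$

Lemma B.4, with $\eta$ arbitrarily small, gives $C^*\le(2+o(1))R\ell$.

*The case $\ln R/\ln K\to1$.* Apply Theorem 3.3 with $\lambda=\ell/(\pi/4-\delta)$, so that $C_1=R$. Since $\ell=o(\ln R)$, eventually $e^{L\lambda}\le R$. Hence $C^*\le(\lambda+2)R$, and $\delta$ is arbitrary.

*The case $\ln R/\ln K\to0$.* Suppose that (2) holds along a subsequence with $C=\lambda R$, where $\lambda=c\ln K$ and $1<c<2$. Use the notation of the proof of Theorem 3.2. By (11), $W_j(t)\le2C$ for $|t|\le T$, and some $j$ has $W_j(0)\le2C/K$. Fix this $j$.

Put $m=\sqrt{2\ln K}$, which is eventually at most $T$, and let

$$F(w)=Q_j(w)\,e^{(w-m)^2/2}.$$

By (13), $F$ is bounded in the strip $m/2\le\operatorname{Re}w\le m$, and $|F|\le\sqrt{2C}$ on its left edge. By (12) at $t=\pm m$, together with (13), $|F|\le2m+\sqrt{2C}$ on its right edge. The three-lines theorem gives $|F|\le2m+\sqrt{2C}=K^{o(1)}$ throughout the strip.

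Eventually $t=\sqrt\lambda+1$ lies in the strip, and there

$$1\le|Q_j(t)|\le K^{-(\sqrt2-\sqrt c)^2/2+o(1)} .$$

This is a contradiction. Since $\ell\sim\ln K$, the ratio tends to $2$. ∎

**Proof of Proposition 3.5.** Let $k=\lceil\ln K\rceil+1$, and form $2k$ disjoint blocks of size $\lfloor N/(2k)\rfloor$. Estimate $\langle f,h_j\rangle$ by the median of the block averages of $y_ih_j(x_i)$. These averages have mean variance at most $v=8k(1+\overline{\sigma^2})/N$.

If a median errs by more than $t$, then so do $k$ of its blocks. By the inequalities of Chebyshev and Maclaurin, this has probability at most $(4v/t^2)^k$. The largest error $E$ among the $K$ medians therefore satisfies $\Pr(E>t)\le(4ev/t^2)^k$, and so $\mathbb EE^2\le8ev$.

Keep only the estimated coefficient of largest absolute value. If the wrong feature is kept, the true coefficient is at most $2E$ in size. The squared error is thus at most $5E^2$ in all cases. ∎

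### B.3 The Gaussian Problem

**Proof of Theorem 4.1.** For the upper bound, take $q$ from Lemma B.3 and apply $p=\sum_rq_r\mathrm{He}_r$ to each coordinate. By (3), zero coordinates have no bias, and every other coordinate has squared bias at most $\lambda$. The total variance at the origin is $n\|q\|_F^2$.

For the lower bound, take an estimator that meets the bias constraint and has total variance $V<\infty$ at the origin. Average $\pm\Pi^{-1}\hat\theta(\pm\Pi Y)$ over the common sign and over all permutation matrices $\Pi$. By convexity, neither the worst-case bias nor $V$ increases. We may thus assume that $\hat\theta$ is odd and permutation equivariant, so $\mathbb E_0\hat\theta_1^2\le V/n$.

Let $S,S'$ be independent uniform $(s-1)$-subsets of $\{2,\dots,n\}$. Define the entire function

$$Q(u,z)=\mathbb E_0\Big[\hat\theta_1\,e^{uY_1-u^2/2}\;\mathbb E_S\prod_{i\in S}e^{zY_i-z^2/2}\Big].$$

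For real arguments, this is the mean of $\hat\theta_1$ when $\theta_1=u$, exactly $s-1$ other coordinates are set to $z$, and the rest are zero. If $u=z$, all $s$ of these coordinates have the same bias. Hence, for real $t$ and $z$,

$$|Q(t,t)-t|\le\sqrt\lambda,\qquad|Q(t,z)-t|\le\sqrt{s\lambda}. \tag{15}$$

By the Cauchy–Schwarz inequality,

$$|Q(u,z)|^2\le\frac Vn\,e^{|u|^2}\,\mathbb E\,e^{|z|^2|S\cap S'|}.$$

A fixed set of size $k$ lies in $S'$ with probability at most $(s/n)^k$. Expanding over the subsets of $S$ bounds the last expectation by $(1+se^{|z|^2}/n)^{s-1}$. Therefore

$$|Q(u,z)|^2\le\frac{eV}n\,e^{|u|^2}\qquad\text{if } s=1 \text{ or } |z|^2\le\ln(n/s^2). \tag{16}$$

Fix $\delta>0$ and take $\Lambda$ from Lemma B.2.

In cases 1 and 2, apply that lemma to $w\mapsto Q(w,\sqrt\lambda+1)$. The condition in (16) holds eventually, which gives (a). The second bound in (15) gives (b), because $\ln s=o(\lambda)$. The first bound in (15) gives (c).

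In case 3, apply the lemma to $w\mapsto Q(w,w)$. Eventually $\Lambda\lambda\le\ln(n/s^2)$, so (16) gives (a). The first bound in (15) gives (b) and (c).

In every case $eV/n\ge e^{-(\pi/4+\delta)\lambda}$ eventually. Since $\delta$ is arbitrary, the theorem follows. ∎
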